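# A Shorter Look at AUPRC under Subgroup Imbalance

Claude

*Autonomous unpublished manuscript*

## Abstract

The theoretical analysis of McDermott et al. (NeurIPS 2024) culminates in a subgroup theorem. As the prevalence of a calibrated subgroup tends to zero, the ranking mistake whose correction most improves the area under the precision-recall curve (AUPRC) lies in the other subgroup with probability tending to one. Their proof uses an integral representation of AUPRC, a theorem ordering mistakes by score, and two lemmas on score densities. We replace all four with Markov's inequality and a union bound. The conclusion is also stronger: with probability tending to one, *every* mistake lies in the other subgroup. Removing the ordering theorem repairs the argument as well as shortening it, because that theorem's assertion about AUPRC fails on eight samples.

## 1 Introduction

An evaluation metric determines which improvements to a classifier are rewarded. When the data contain several subgroups, it may also determine who benefits from them. McDermott, Zhang, Hansen, Angelotti and Gallifant [1] study this question for AUPRC and for the area under the receiver operating characteristic (AUROC). They state three theorems, each used to derive the next. We take the last, which carries their fairness conclusion, as the main theorem.

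> **Claim 1** ([1, Theorem 3], informally). Suppose a model is calibrated on subgroup 0. As positives become rare in that subgroup, the misranked adjacent pair whose correction helps AUPRC most lies entirely in subgroup 1, with probability tending to one.

The original proof tries to locate the best mistake. We avoid that step, and establish the following.

**1) The representation of AUPRC in [1, Theorem 1] needs no densities** (Theorem 1). We include it for completeness.

**2) AUPRC does not always prefer the highest-scoring mistake** (Theorem 2 and Section 3.1). The AUPRC half of [1, Theorem 2] is false as stated. We prove the AUROC half and give the exact AUPRC gain.

**3) Claim 1 has a short proof that uses neither result** (Theorem 3, proved in Appendix D). This is our main contribution. With high probability, a single threshold has all of subgroup 0 below it and all positives above it. No mistake can then involve subgroup 0.

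## 2 Theoretical Analyses

Write $s=f(x)\in(0,1)$ for the score of a sample and $y\in\{0,1\}$ for its label. Appendix A defines the rates and the two areas.

### 2.1 Both areas are averages over positive scores

**Theorem 1** ([1, Theorem 1]). *Suppose both labels have positive probability and $s$ has no atoms. Let $s_+$ have the law of $s$ given $y=1$. Then*

$$
\mathrm{AUROC}(f)=1-\mathbb E_{t\sim s_+}[\mathrm{FPR}(t)],\qquad
\mathrm{AUPRC}(f)=1-P(y=0)\,\mathbb E_{t\sim s_+}\!\left[\frac{\mathrm{FPR}(t)}{P(s>t)}\right].
$$

The proof, in Appendix B, is essentially that of [1] with the differentiation removed.

### 2.2 The AUPRC gain depends on precision as well as rank

**Definition 1** (following [1]). Take $N$ samples with distinct scores, indexed so that $s_1<\dots<s_N$. A *mistake* is a pair $(i,i+1)$ with $y_i=1$ and $y_{i+1}=0$. Let $M$ be the set of such indices $i$. For $i\in M$, let $f_i'$ be the model obtained by exchanging the two scores.

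Let $r_i=N-i+1$ count the samples at or above sample $i$, and let $k_i=y_i+\dots+y_N$ count the positives among them. Let $N_{\mathrm P}$ and $N_{\mathrm N}$ be the total numbers of positives and negatives.

**Theorem 2** (corrected form of [1, Theorem 2]). *For every $i\in M$,*

$$
\mathrm{AUROC}(f_i')-\mathrm{AUROC}(f)=\frac1{N_{\mathrm P}N_{\mathrm N}},\qquad
\mathrm{AUPRC}(f_i')-\mathrm{AUPRC}(f)=\frac{k_i/r_i}{N_{\mathrm P}(r_i-1)}.
$$

*In particular, if $i<j$ are in $M$ and $k_i/r_i\le k_j/r_j$, then $\mathrm{AUPRC}(f_i')<\mathrm{AUPRC}(f_j')$.*

The proof, in Appendix C, observes that an exchange affects one pair and one precision. In [1] the final inequality is asserted for all $i<j$ in $M$. Section 3.1 shows that this fails.

### 2.3 In the limit, no mistake involves the low-prevalence subgroup

Now give each sample a subgroup $a\in\{0,1\}$ and put $p=P(y=1\mid a=0)$. The $N$ samples are drawn i.i.d., with almost surely distinct scores.

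We take the limit $p\to0$ under the conventions used in [1, Appendix F]:

- The sample size $N\ge2$ and subgroup 1 are held fixed. Fixing subgroup 1 means fixing its proportion and its law of $(s,y)$.
- Subgroup 1 can contain a mistake. That is, with some probability $\delta>0$, two independent draws both lie in subgroup 1, the first is positive, and the second is a negative with a higher score.

Section 4 shows that these conventions cannot be dropped. Subject to calibration, the law of subgroup 0 may vary arbitrarily with $p$.

**Theorem 3** (main theorem). *Suppose $P(y=1\mid a=0,s)=s$. Let $B$ be the event that some mistake contains a sample from subgroup 0. Then*

$$
P(B)\le\varepsilon(p):=N\Big(\sqrt p+p+P\big(s<\sqrt p\mid a=1\big)\Big),
$$

*and $\varepsilon(p)\to0$ as $p\to0$. Moreover, for any rule that selects an index $i\in M$ whenever $M\ne\emptyset$,*

$$
P(a_i=a_{i+1}=1\mid M\neq\emptyset)\ \ge\ 1-\frac{\varepsilon(p)}{\delta}\ \longrightarrow\ 1 .
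$$

Selecting $i=\arg\max_{j\in M}\mathrm{AUPRC}(f_j')$, with any tie-breaking, gives [1, Theorem 3].

The proof is in Appendix D and can be read on its own. Calibration makes the mean score in subgroup 0 equal to $p$, so its members rarely score above $\sqrt p$. Positives rarely score below $\sqrt p$. Since the lower member of a mistake is a positive, mistakes and subgroup 0 end up on opposite sides of this threshold.

The argument uses no property of AUPRC. The same limit therefore holds when the mistake is chosen by AUROC or at random, so *this limit alone does not distinguish the two metrics.*

## 3 Validation on Exact Examples

### 3.1 Eight samples reverse the claimed ordering

Take the labels, in increasing order of score, to be

$$
(y_1,\dots,y_8)=(1,0,1,0,0,0,0,0).
$$

Then $M=\{1,3\}$, and

$$
\mathrm{AUPRC}(f_1')=\frac12\Big(\frac27+\frac16\Big)=\frac{19}{84}
\;>\;\frac9{40}=\frac12\Big(\frac28+\frac15\Big)=\mathrm{AUPRC}(f_3').
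$$

Correcting the lower mistake is better, contrary to [1, Theorem 2].

**Other conventions.** Replace each precision $k/r$ by $(k-1+\theta)/(r-1+\theta)$, where $0\le\theta\le1$. Then $\theta=1$ gives average precision and $\theta=0$ gives strict thresholds. Averaging these two gives the trapezoidal rule, and integrating over $\theta$ gives linear interpolation of the confusion counts. For every such $\theta$, the quantity $2(\mathrm{AUPRC}(f_1')-\mathrm{AUPRC}(f_3'))$ equals

$$
\frac{1+\theta}{(6+\theta)(7+\theta)}-\frac{\theta}{(4+\theta)(5+\theta)}
=\frac{20-13\theta-3\theta^2}{(4+\theta)(5+\theta)(6+\theta)(7+\theta)}>0.
$$

The reversal thus occurs under all four conventions.

**Source of the discrepancy.** The argument in [1, Appendix E] evaluates $f_i'$ at the positive scores of $f$. The area for $f_i'$ must instead be evaluated at its own positive scores. Moving a positive upward lowers both the number of false positives and the total number of samples above its threshold. Only the first change is counted there.

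### 3.2 A growing sample can reverse Claim 1

Let the subgroups have equal proportions and let $P(y=1\mid s,a)=s$. In subgroup 1, let $s$ be uniform on $(1/4,1/2)$. In subgroup 0, let $s$ be uniform on $(1/2,3/4)$ with probability $\eta$ and uniform on $(0,\eta)$ otherwise, where $0<\eta<1/4$. Then $p<2\eta$.

Fix $\eta$ and an integer $L\ge1$, and let $N\to\infty$. With probability tending to one, the top $4L^2$ scores exceed $1/2$ and so belong to subgroup 0. Given such scores, each of the $L$ disjoint adjacent pairs among the top $2L$ is a mistake with probability at least $1/8$, independently of the others.

Every mistake has $1\le k_i\le r_i-1$. By Theorem 2, its AUPRC gain multiplied by $N_{\mathrm P}$ lies in $(1/r_i^2,\,1/r_i]$. Hence, if one of the $L$ pairs is a mistake, every best mistake has $r_i<4L^2$ and lies in subgroup 0.

This outcome has lower limiting probability at least $1-(7/8)^L$. Since $L$ is arbitrary, the best mistake lies in subgroup **0** with probability tending to one, however small $\eta$ is.

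## 4 When Does Claim 1 Apply?

**The sample size cannot grow freely.** By Section 3.2, the conclusion can fail if $N$ grows quickly enough as $p\to0$.

**Subgroup 1 cannot vary freely.** Suppose both subgroups share one calibrated law whose prevalence tends to zero. Membership is then independent of the ranking. A mistake chosen from the scores and labels lies in subgroup 1 with probability $P(a=1)^2<1$.

**Subgroup 1 must be able to contain a mistake.** If $\delta=0$, then almost surely no mistake lies within subgroup 1. The probability in Claim 1 is then zero whenever it is defined.

**Calibration can be weakened.** It is enough that the scores in subgroup 0 tend to zero in probability as $p\to0$ (Remark 2 in Appendix D). Relaxing calibration is listed as future work in [1, Section 6].

## 5 Literature Review: Where the Ingredients Come From

The only earlier proof of Claim 1 that we know is in [1, Appendix F], and we keep two of its ideas. One is to compare the subgroups at a threshold $\tau$. The other is the tail bound $P(s>\tau\mid a=0)\le p/\tau$, obtained there from two lemmas on densities. This bound is Markov's inequality applied to the standard identity $\mathbb E[s\mid a=0]=p$, which is recorded separately in [1, Appendix G.2].

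The closing sentence of that proof speaks of all mistakes involving the low-prevalence subgroup. Its estimates, however, concern only scores above a fixed $\tau$, and it relies on the ordering theorem to disregard lower mistakes. Our additional step is to lower $\tau$ until, with high probability, no positive lies below it. There are then no lower mistakes, and the analysis of AUPRC can be omitted entirely.

We claim no novelty for the identities in Theorems 1 and 2. The pairwise interpretation of AUROC goes back to Bamber [2]. Su, Yuan and Zhu [3] write both metrics as weighted sums over positives and note that the weights in average precision depend on the ranking. Wen et al. [4] express AUPRC as an average over positive scores. Changes in average precision under exchanges are used in learning to rank [5]. We have not seen the conflict with [1, Theorem 2] pointed out before.

## 6 Limitations and Future Works

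The bound in Theorem 3 is informative only when $p$ is small relative to the sample size, and we have not optimized it. Our results do not contradict the experiments in [1], which compare the metrics at fixed prevalences. A theoretical account of those experiments would need to compare the gains in Theorem 2 while both subgroups still contain mistakes.

## 7 Conclusion

The subgroup theorem of [1] follows from Markov's inequality and a union bound. As its prevalence vanishes, a calibrated subgroup falls below every positive in a sample of fixed size. It then takes part in no mistake, whichever metric is used to choose among them.

## References

[1] M. B. A. McDermott, H. Zhang, L. H. Hansen, G. Angelotti and J. Gallifant. A closer look at AUROC and AUPRC under class imbalance. *NeurIPS*, 2024. arXiv:2401.06091.

[2] D. Bamber. The area above the ordinal dominance graph and the area below the receiver operating characteristic graph. *Journal of Mathematical Psychology* 12:387–415, 1975.

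[3] W. Su, Y. Yuan and M. Zhu. Threshold-free evaluation of medical tests for classification and prediction: average precision versus area under the ROC curve. arXiv:1310.5103, 2013.

[4] P. Wen, Q. Xu, Z. Yang, Y. He and Q. Huang. Exploring the algorithm-dependent generalization of AUPRC optimization with list stability. *NeurIPS*, 2022. arXiv:2209.13262.

[5] P. Donmez, K. M. Svore and C. J. C. Burges. On the local optimality of LambdaRank. *SIGIR*, 2009.

## Appendix A: Notation

Let $s_+$ and $s_-$ be independent, with the laws of $s$ given $y=1$ and $y=0$ respectively. Define

$$
\mathrm{TPR}(t)=P(s_+>t),\qquad \mathrm{FPR}(t)=P(s_->t),\qquad \mathrm{Prec}(t)=P(y=1\mid s>t).
$$

The population areas are $\mathrm{AUROC}=\int\mathrm{TPR}\,d\mathrm{FPR}$ and $\mathrm{AUPRC}=\int\mathrm{Prec}\,d\mathrm{TPR}$, with the threshold decreasing from 1 to 0.

On a finite sample, AUROC is the fraction of positive–negative pairs in which the positive scores higher. AUPRC is the average precision,

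$$
\mathrm{AUPRC}=\frac1{N_{\mathrm P}}\sum_{i:\,y_i=1}\frac{k_i}{r_i}.
$$

Theorem 3 does not depend on these definitions.

## Appendix B: Proof of Theorem 1

The measures $d\mathrm{TPR}$ and $d\mathrm{FPR}$ are the laws of $s_+$ and $s_-$. Ties have probability zero, so

$$
\mathrm{AUROC}=P(s_+>s_-)=1-P(s_->s_+)=1-\mathbb E[\mathrm{FPR}(s_+)].
$$

Likewise $\mathrm{AUPRC}=\mathbb E[\mathrm{Prec}(s_+)]$, and

$$
1-\mathrm{Prec}(t)=\frac{P(y=0,\ s>t)}{P(s>t)}=\frac{P(y=0)\,\mathrm{FPR}(t)}{P(s>t)}.
$$

The denominator vanishes only for $t\ge\operatorname{ess\,sup}s$. Since $s$ has no atoms, $s_+$ almost surely avoids this set. ∎

## Appendix C: Proof of Theorem 2

The exchange corrects one positive–negative pair and preserves the order of every other pair. This gives the AUROC gain.

For each positive other than sample $i$, the set of samples at or above it is unchanged. For sample $i$, that set loses one negative, so its precision increases by

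$$
\frac{k_i}{r_i-1}-\frac{k_i}{r_i}=\frac{k_i/r_i}{r_i-1}.
$$

Dividing by $N_{\mathrm P}$ gives the AUPRC gain. The final assertion follows because $i<j$ implies $r_i>r_j$. ∎

## Appendix D: Proof of Theorem 3

*Proof.* Put $\tau=\sqrt p$. Calibration gives $\mathbb E[s\mid a=0]=\mathbb E[y\mid a=0]=p$. By Markov's inequality, and by splitting according to subgroup, respectively,

$$
P(a=0,\ s\ge\tau)\le\frac p\tau=\sqrt p,\qquad
P(y=1,\ s<\tau)\le p+P(s<\tau\mid a=1).
$$

Take a union bound over the $N$ draws. Except with probability at most $\varepsilon(p)$, every sample of subgroup 0 scores below $\tau$ and every positive scores at least $\tau$. A mistake consists of a positive and a sample above it. Both members then score at least $\tau$, so neither is in subgroup 0. Thus $P(B)\le\varepsilon(p)$, which tends to zero because $s>0$ and the law of subgroup 1 is fixed.

With probability at least $\delta$, the first two draws are a positive and a higher-scoring negative. The sorted labels must then step from 1 to 0 somewhere between them, so $M\ne\emptyset$. Hence $P(B\mid M\neq\emptyset)\le\varepsilon(p)/\delta$. Outside $B$, every $i\in M$ has $a_i=a_{i+1}=1$. ∎

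**Remark 1 (conditioning on a given position).** The display in [1, Theorem 3] can also be read as fixing $i\in\{1,\dots,N-1\}$ and conditioning on the event that this index is selected. The result holds under that reading too.

Since $\delta>0$, there is a rational $t$ for which

$$
\alpha=P(a=1,\ y=1,\ s<t)>0,\qquad \beta=P(a=1,\ y=0,\ s>t)>0.
$$

Neither number depends on $p$. With probability at least $\alpha^i\beta^{N-i}$, the sorted sample consists of $i$ positives followed by $N-i$ negatives, so that $M=\{i\}$. The conditional probability of $B$ is therefore at most $\varepsilon(p)/(\alpha^i\beta^{N-i})\to0$.

**Remark 2 (without calibration).** For any $\tau\in(0,1)$, the same union bound gives

$$
P(B)\le N\Big(P(s\ge\tau\mid a=0)+p+P(s<\tau\mid a=1)\Big).
$$

Suppose the scores in subgroup 0 tend to zero in probability. Letting $p\to0$ and then $\tau\to0$ shows that $P(B)\to0$, and the conditional limits follow as before.
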